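# On the Number of Threshold Extensions Needed by Fully Consistent Boolean Data with Missing Bits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that a partially defined Boolean function of $n$ variables has at most $s$ missing bits per vector, where $1\le s\le n$, and that each of its completions has a threshold extension. We ask how many threshold functions are needed to extend all the completions. We construct examples with at most $n+1$ vectors that need $2^{sn-s^2/2-O(s^{3/2})}/n$ functions. We also prove that $(2^s+2\sqrt{2^s-1})^{n+1}$ functions always suffice, whatever the number of vectors. The worst case is therefore $2^{\Theta(sn)}$ for large $n$, and it is $2^{(1+o(1))sn}$ when $s\to\infty$ and $s=o(n)$. For unate functions the corresponding number can be doubly exponential in $n$, already for $s=1$.

## 1 Introduction and definitions

Let $\mathbb B=\{0,1\}$ and $\mathbb M=\{0,1,*\}$. A pair $(T,F)$ of subsets of $\mathbb B^n$ is a *partially defined Boolean function* (pdBf). Its *extensions* are the Boolean functions equal to 1 on $T$ and to 0 on $F$. The class $\mathcal C_{TH}$ of *threshold functions* consists of the functions whose true vectors are the solutions of an inequality $\sum_j w_jx_j\ge\theta$ with real coefficients.

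A *pdBf with missing bits* (pBmb) is a pair $(\tilde T,\tilde F)$ of subsets of $\mathbb M^n$. Let $S$ be the set of all occurrences of $*$ in its vectors. Each assignment $\alpha\in\mathbb B^S$ produces a pdBf $(\tilde T^\alpha,\tilde F^\alpha)$, which we call a *completion*. The pBmb is *fully consistent* with a class $\mathcal C$ if each completion has an extension in $\mathcal C$. A single function extending all completions is a *robust extension*.

Boros, Ibaraki and Makino [3] (see also [4]) remarked that as many as $2^{|S|}$ extensions might have to be listed in order to confirm full consistency. They then proved that one function is enough for many classes, including every class of positive functions. For $\mathcal C_{TH}$ they gave an example that needs two functions, and proved that deciding full consistency is co-NP-complete.

This leaves room for a weaker form of their equivalence theorems, in which the robust extension is replaced by a short list of threshold functions. For instance, since the equivalence holds when the signs of the weights are prescribed [3, Corollary 2], one might expect one function per sign pattern to be enough.

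In this paper we show that it is not. With at most $s$ missing bits per vector, the worst-case length of the list is $2^{\Theta(sn)}$. With no restriction on the missing bits, $n+1$ vectors can force $2^{(1/2-o(1))n^2}$ threshold functions, while only $2^{(1+o(1))n^2}$ exist [16]. The upper bound rests on a form of the equivalence that does survive: under full consistency with $\mathcal C_{TH}$, every completion has a threshold extension that is robust on all but $n+1$ vectors. This number is best possible up to an additive constant.

All logarithms are to base 2, and $[k]=\{1,\dots,k\}$.

## 2 Covers of pBmbs

Let $(\tilde T,\tilde F)$ be fully consistent with $\mathcal C$. A *cover* in $\mathcal C$ is a subfamily of $\mathcal C$ containing an extension of every completion. We denote the least size of a cover by $\kappa_{\mathcal C}(\tilde T,\tilde F)$, and omit the subscript for $\mathcal C_{TH}$. Thus $\kappa_{\mathcal C}=1$ means that a robust extension exists in $\mathcal C$.

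For $1\le s\le n$, let $K(n,s)$ be the maximum of $\kappa(\tilde T,\tilde F)$ over the pBmbs of $n$ variables that are fully consistent with $\mathcal C_{TH}$ and have at most $s$ missing bits in each vector. We say that a function is *robust on a vector* of the pBmb if it classifies that vector correctly for all values of its missing bits.

Let us translate these notions into linear inequalities. Consider vectors $g_{ij}\in\mathbb R^d$ for $i\in[m]$ and $j\in[q]$, where $q\ge2$. The vectors with first index $i$ form *group* $i$. A point $w$ *solves* a selection $\alpha\in[q]^m$ if

$$g_{i\alpha_i}\cdot w>0\qquad\text{for all } i\in[m].$$

We call the family $(g_{ij})$ *fully solvable* if every selection has a solution.

A pBmb with at most $s$ missing bits per vector gives such a family, with $d=n+1$, $q=2^s$ and one group for each vector. The group of $a\in\tilde T$ lists the vectors $(a^\alpha,-1)$, and that of $b\in\tilde F$ lists the vectors $(-b^\alpha,1)$, with repetitions if necessary. A solution of a selection gives the weights and the threshold of an extension of the corresponding completion. Conversely, a threshold extension gives a solution once its threshold is lowered slightly. Hence full consistency with $\mathcal C_{TH}$ is the same as full solvability.

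The closest earlier result is the colorful Helly theorem of Lovász (see [1]), in the form given by Kalai and Meshulam [9, Theorem 2.1]. For a fully solvable family, it implies that *some* selection has a solution satisfying all inequalities of all but $d$ groups. We shall need this conclusion for *every* selection. Other strengthenings of the colorful Helly theorem are found in [10, 12].

If the unknown coefficients range independently over real intervals, solvability of every system implies a common solution [15], so the discreteness of missing bits is essential. Covers are also instances of finite adaptability in robust optimization [2]. Bounds on the number of solutions needed there, for integer decisions and convex uncertainty sets, appear in [8, 11]. We know of no earlier determination of the growth of $K(n,s)$.

## 3 An upper bound for $\mathcal C_{TH}$

Our first lemma combines Brouwer's fixed point theorem with a general position argument of the kind used for coverings in dimension theory (cf. [14]).

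**Lemma 1** *Let $(g_{ij})$ be a fully solvable family in $\mathbb R^d$. For every selection $\alpha$ there are a solution $w$ of $\alpha$ and a set $I\subseteq[m]$ with $|I|\le d$ such that $g_{ij}\cdot w>0$ for all $i\notin I$ and all $j\in[q]$.*

**Proof.** After renumbering within the groups, we may assume that $\alpha=(1,\dots,1)$.

Choose numbers $\delta_{ij}>0$ such that no $d+1$ of the affine functions

$$\ell_{ij}(w)=g_{ij}\cdot w-\delta_{ij}$$

have a common zero. This is possible because any $d+1$ of the $g_{ij}$ are linearly dependent, so a common zero imposes a nontrivial linear equation on the $\delta_{ij}$.

For each selection $\beta$, scaling a solution gives a point $w^\beta$ with $\ell_{i\beta_i}(w^\beta)>0$ for all $i$. Let $D$ be the convex hull of these points. It suffices to find $w\in D$ such that $\ell_{i1}(w)\ge0$ for all $i$, and at most $d$ groups contain a function that is negative at $w$. Let us suppose that there is no such point.

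Define the continuous functions

$$u_{ij}(w)=\max\bigl\{0,\ \min\{\ell_{i1}(w),\dots,\ell_{i,j-1}(w),\,-\ell_{ij}(w)\}\bigr\},\qquad u(w)=\max_{i,j}u_{ij}(w).$$

For fixed $i$ and $w$, at most one of the numbers $u_{ij}(w)$ is positive.

We claim that $u>0$ on $D$. If $\ell_{i1}(w)<0$ for some $i$, then $u_{i1}(w)>0$. Otherwise, by our supposition, at least $d+1$ groups contain a function negative at $w$. At most $d$ functions vanish at $w$, so in one of these groups, say $i$, none vanishes. The first $j$ with $\ell_{ij}(w)<0$ then has $u_{ij}(w)>0$. This proves the claim.

For $w\in D$ put

$$\lambda_{ij}(w)=\frac{u_{ij}(w)}{u(w)}\quad(j\ge2),\qquad \lambda_{i1}(w)=1-\sum_{j\ge2}\lambda_{ij}(w).$$

For each $i$ these numbers are nonnegative and have sum 1. Moreover, $\lambda_{ij}(w)=1$ whenever $u_{ij}(w)=u(w)$, and this holds for $j=1$ as well. The map

$$\varphi(w)=\sum_{\beta\in[q]^m}\Bigl(\prod_{i=1}^m\lambda_{i\beta_i}(w)\Bigr)w^\beta$$

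takes $D$ continuously into itself, so it has a fixed point $w$.

Choose $(i,j)$ with $u_{ij}(w)=u(w)$. Since $\lambda_{ij}(w)=1$, the point $w=\varphi(w)$ is a convex combination of points $w^\beta$ with $\beta_i=j$. Therefore $\ell_{ij}(w)>0$. But $u_{ij}(w)>0$ requires $\ell_{ij}(w)<0$, a contradiction. $\square$

Counting the sets $I$ directly would give a bound that grows with $m$, and $m$ may be exponential in $n$. To remove this dependence we adapt the random sampling method of Clarkson and Shor [7], in the manner of Clarkson's count of local minima [6].

**Lemma 2** *For a fully solvable family in $\mathbb R^d$ with groups of size $q\ge2$, there is a set of at most $(q+2\sqrt{q-1})^d$ points that contains a solution of every selection.*

**Proof.** Let $H_{ij}=\{w\mid g_{ij}\cdot w\ge1\}$. A *state* $\rho$ gives each group one of the labels $1,\dots,q$, *none*, *all*. Group $i$ then imposes the constraint $H_{ij}$ if its label is $j$, no constraint if its label is *none*, and all of $H_{i1},\dots,H_{iq}$ if its label is *all*. Let $Q(\rho)$ be the intersection of the imposed constraints. If it is nonempty, let $v(\rho)$ be its unique point of least Euclidean norm.

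Given a selection $\alpha$, take $I$ from Lemma 1. Let $\rho_\alpha$ have the label $\alpha_i$ for $i\in I$ and the label *all* elsewhere. A multiple of the point in Lemma 1 lies in $Q(\rho_\alpha)$. So $v(\rho_\alpha)$ exists, and it solves $\alpha$. We shall bound the number of distinct points $v(\rho_\alpha)$.

Fix $\alpha$ and write $v=v(\rho_\alpha)$. By the optimality conditions and Carathéodory's theorem for cones,

$$v=\sum_{(i,j)\in B}\gamma_{ij}\,g_{ij},\qquad \gamma_{ij}\ge0,$$

where $B$ indexes at most $d$ constraints that are imposed by $\rho_\alpha$ and tight at $v$. Every $w$ satisfying these constraints has $v\cdot w\ge\sum\gamma_{ij}=v\cdot v$, and hence $\|w\|\ge\|v\|$. Consequently

$$v(\rho)=v\quad\text{whenever $\rho$ imposes all constraints of $B$ and } v\in Q(\rho).\tag{1}$$

Put $r=1+\sqrt{q-1}$, so that $r\ge2$ and $r^2=q+2(r-1)$. Let us choose the labels of $\rho$ independently at random. Each $j\in[q]$ has probability $1/r^2$, and each of *none* and *all* has probability $(r-1)/r^2$.

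Let $k_i$ be the number of members of $B$ in group $i$. Put $e_i=1$ for $i\in I$, and $e_i=0$ otherwise. For $i\in I$, the only possible member of $B$ in group $i$ is $(i,\alpha_i)$. The condition in (1) thus holds if every group receives a label allowed by the following table.

| $e_i$ | $k_i$ | allowed labels | probability |
|---|---|---|---|
| 1 | 1 | $\alpha_i$ | $1/r^2$ |
| 1 | 0 | $\alpha_i$ or *none* | $1/r$ |
| 0 | 0 | any | $1$ |
| 0 | 1 | the $j$ with $(i,j)\in B$, or *all* | $1/r$ |
| 0 | $\ge2$ | *all* | $(r-1)/r^2$ |

In each row the probability is at least $r^{-e_i-k_i}$. Therefore

$$\Pr[\,Q(\rho)\ne\emptyset\text{ and }v(\rho)=v\,]\ \ge\ r^{-|I|-|B|}\ \ge\ r^{-2d}.$$

These events are disjoint for distinct points $v$. Hence there are at most $r^{2d}=(q+2\sqrt{q-1})^d$ such points. $\square$

By the translation in Section 2, the two lemmas give the following theorem.

**Theorem 1** *Let $(\tilde T,\tilde F)$ be a pBmb of $n$ variables that is fully consistent with $\mathcal C_{TH}$.*

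*(i) Every completion has a threshold extension that is robust on all but at most $n+1$ vectors of $\tilde T\cup\tilde F$.*

*(ii) If every vector has at most $s$ missing bits, where $s\ge1$, then*

$$\kappa(\tilde T,\tilde F)\le\bigl(2^s+2\sqrt{2^s-1}\bigr)^{n+1}.$$

## 4 A lower bound for $\mathcal C_{TH}$

We first construct a system of strict homogeneous inequalities in which some coefficients are missing bits. A congruence modulo 3 makes it solvable for every assignment. For many assignments, however, the inequalities can only be satisfied so narrowly that the assignment can be read off from any solution. Afterwards we encode the system by Boolean vectors.

Forcing weights to grow exponentially is a classical idea [13]. Our device for producing large coefficients with few extra variables is the one behind the eigenvalue $-3$ of Latin square graphs [5].

### 4.1 A system of inequalities

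Fix integers $s,t\ge1$ and put $p=\lfloor\sqrt s\rfloor+1$. Write each $j\in\{0,\dots,s\}$ as $j=pj'+j''$ with $0\le j',j''<p$. A *line* is a subset of $\{0,\dots,s\}$ obtained by prescribing the parity of $j$ together with one of the three quantities

$$j',\qquad j'',\qquad (j'+j'')\bmod p.$$

We regard lines with different prescriptions as different. There are then $6p$ lines, each with at most $p$ elements.

Every $j$ lies on three lines, and we denote their union by $N(j)$. Any two of them meet only in $j$, because two of the three quantities determine $j$. By parity, $j+1\notin N(j)$. For $i\in[s+1]$ let

$$J_i=\{1,\dots,i-2\}\setminus N(i-1).$$

Since $|N(j)|\le3p$, we have

$$X:=\sum_{i=1}^{s+1}|J_i|\ \ge\ \frac{s(s-1)}2-3ps.\tag{2}$$

Our real unknowns are $w_0,\dots,w_{s+1}$ and $z_1,\dots,z_{t+2}$. The missing bits are $x_{ij}$ for $i\in[s+1]$, $j\in J_i$, and $y_{hj}$ for $h\in[t+2]$, $j\in[s]$. For an integer $M\in[t]$, to be chosen later, let $\varepsilon_h=1$ if $h\le M$ and $\varepsilon_h=0$ otherwise. Consider the linear forms

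$$
\begin{aligned}
R_i&=w_i-3w_{i-1}+\sum_{j\in J_i}x_{ij}w_j &&(i\in[s+1]),\\
P_h&=z_h-\varepsilon_hw_{s+1}+\sum_{j=1}^s y_{hj}w_j &&(h\in[t+2]),\\
V&=w_0+w_1-\sum_{h=1}^{t+2}z_h.
\end{aligned}\tag{3}
$$

A *solution* for the assignment $(x,y)$ is a point $(w,z)$ at which all these forms are positive.

**Lemma 3** *Suppose that $w_0>0$ and $R_i(w)\ge0$ for all $i$. Then $w_i>w_0+\dots+w_{i-1}$ for all $i\in[s+1]$. Moreover, the sums $\sum_{j\in A}w_j$ for distinct sets $A\subseteq[s]$ differ by more than $w_0$.*

**Proof.** We have $w_1\ge3w_0>w_0$. For $i\ge2$, induction shows that the earlier entries are positive and that

$$w_i\ \ge\ 3w_{i-1}-\sum_{j\le i-2}w_j\ >\ 2w_{i-1}\ >\ \sum_{j\le i-1}w_j.$$

If $k$ is the largest element in which two subsets of $[s]$ differ, then their sums differ by at least $w_k-\sum_{1\le j<k}w_j>w_0$. $\square$

Given $x$, let $W=(W_0,\dots,W_{s+1})$ be the integer vector determined by $W_0=1$ and $R_i(W)=0$ for all $i$. Its entries are positive by Lemma 3. Since $0\notin J_i$, the recursion gives

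$$W_1=3,\qquad W_i\le3W_{i-1},\qquad W_i\equiv0\pmod 3\qquad(i\in[s+1]).\tag{4}$$

The unknowns $z_h$ cancel in the form

$$G=V+\sum_hP_h=w_0+w_1+\sum_{h,j}y_{hj}w_j-Mw_{s+1}.$$

Put $\Delta=G(W)$. By (4) we have $\Delta\equiv1\pmod3$, so $\Delta\neq0$. Let us call the assignment $(x,y)$ *critical* if $\Delta=1$.

**Lemma 4** *Every assignment has a solution. Every solution of a critical assignment satisfies*

$$0<R_i<w_0\quad(2\le i\le s+1),\qquad 0<P_h<w_0\quad(h\in[t+2]).\tag{5}$$

*No two distinct critical assignments have a common solution.*

**Proof.** The coefficient matrix of the forms $w_0,R_1,\dots,R_{s+1}$ is integral and triangular, with ones on the diagonal. Hence $G$ is an integer combination of these forms. Evaluating at $W$ shows that the coefficient of the form $w_0$ in this combination is $\Delta$. There are thus integers $\mu_i$ such that

$$V+\sum_hP_h+\sum_i\mu_iR_i=\Delta w_0\tag{6}$$

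holds identically.

The forms $w_0$, $R_i$ and $P_h$ are a basis of the space of linear forms in $(w,z)$. Since $\Delta\ne0$, identity (6) lets us replace $w_0$ by $V$ in this basis. So there is a point at which all forms (3) equal 1, which proves the first statement.

Now let $\Delta=1$. Comparing the coefficients of $w_0$ and $w_{s+1}$ in (6) gives $\mu_1=0$ and $\mu_{s+1}=M\ge1$. We claim that $\mu_k\ge1$ for $2\le k\le s$ as well. Assume that $\mu_i\ge1$ for all $i>k$, and rewrite (6) as

$$G+\sum_{i>k}\mu_iR_i\ =\ w_0-\sum_{i\le k}\mu_iR_i.$$

The right side shows that this form contains no $w_j$ with $j>k$, and that the coefficient of $w_k$ is $-\mu_k$. The left side shows that the coefficients of $w_0,\dots,w_{k-1}$ are nonnegative, and that those of $w_0$ and $w_1$ are at least 1. The value of the form at $W$ is 1, so

$$1\ \ge\ W_0+W_1-\mu_kW_k\ =\ 4-\mu_kW_k.$$

The integer $\mu_k$ is therefore positive, and the claim follows by downward induction.

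At a solution, (6) now expresses $w_0$ as a sum of positive terms, in which $V$, each $P_h$ and each $R_i$ with $i\ge2$ has coefficient at least 1. This gives $w_0>0$ and (5).

Finally, suppose that $(w,z)$ is a solution for two critical assignments $(x,y)$ and $(x',y')$. By (5),

$$\Bigl|\sum_{j\in J_i}(x_{ij}-x'_{ij})w_j\Bigr|<w_0\quad(i\ge2),\qquad \Bigl|\sum_{j=1}^s(y_{hj}-y'_{hj})w_j\Bigr|<w_0\quad(h\in[t+2]).$$

Since $J_1=\emptyset$, Lemma 3 yields $x=x'$ and $y=y'$. $\square$

**Lemma 5** *For some $M\in[t]$ there are at least $2^{X+st}/t$ critical assignments.*

**Proof.** Choose $x$ and the bits $y_{hj}$ with $h\le t$ arbitrarily. There are $2^{X+st}$ choices, and the vector $W$ does not depend on $M$. Put

$$Y=\sum_{h=1}^t\sum_{j=1}^sy_{hj}W_j.$$

Lemma 3 gives $0\le Y<tW_{s+1}$. Both $Y$ and $W_{s+1}$ are multiples of 3, so

$$M=\lceil (Y+3)/W_{s+1}\rceil$$

belongs to $[t]$. The number $C=MW_{s+1}-Y-3$ is a multiple of 3 with $0\le C<W_{s+1}$.

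Expand $C$ greedily in terms of $W_s,\dots,W_1$. By (4), every digit is at most 2. The last remainder is a multiple of 3 smaller than $W_1=3$, so it is zero. We can therefore choose the remaining bits so that

$$C=\sum_{j=1}^s(y_{t+1,j}+y_{t+2,j})W_j.$$

For this $M$ we obtain $\Delta=1+3+Y+C-MW_{s+1}=1$. Some value of $M$ occurs for at least a fraction $1/t$ of the initial choices. $\square$

### 4.2 Representation by Boolean vectors

Let us introduce $6p+3$ sets of unknowns, called *blocks*. Each line gives the block of those $w_j$ whose indices lie on it. The three other blocks are $\emptyset$, $\{w_{s+1}\}$ and $\{z_1,\dots,z_{t+2}\}$. As with lines, we keep these blocks distinct even if some coincide as sets. Let $\sigma_L$ be the sum of the unknowns in block $L$.

To each form $\Phi$ in (3) we attach a nonempty collection $\mathcal L(\Phi)$ of at most three blocks, as follows.

| $\Phi$ | $\mathcal L(\Phi)$ | $\Phi+\sum_{L\in\mathcal L(\Phi)}\sigma_L$ |
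|---|---|---|
| $R_i$ | the three lines through $i-1$ | $w_i+\sum_{j\in N(i-1)\setminus\{i-1\}}w_j+\sum_{j\in J_i}x_{ij}w_j$ |
| $P_h$, $h\le M$ | the block $\{w_{s+1}\}$ | $z_h+\sum_jy_{hj}w_j$ |
| $P_h$, $h>M$ | the block $\emptyset$ | $z_h+\sum_jy_{hj}w_j$ |
| $V$ | the block $\{z_1,\dots,z_{t+2}\}$ | $w_0+w_1$ |

The sets $\{i\}$, $N(i-1)$ and $J_i$ are pairwise disjoint. So every coefficient in the last column is 0, 1 or a single missing bit.

Take one Boolean variable for each unknown and one for each block. Their number is

$$n=s+t+6p+7.\tag{7}$$

For each form $\Phi$ we define a vector $a_\Phi\in\mathbb M^n$. On the unknowns it lists the coefficients in the last column, with $*$ for each missing bit. On the blocks it is the characteristic vector of $\mathcal L(\Phi)$. For each block $L$, let $b_L\in\mathbb B^n$ have ones exactly at the unknowns in $L$ and at the variable of $L$. Put

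$$\tilde T=\{(0,\dots,0)\}\cup\{a_\Phi\mid\Phi\text{ in (3)}\},\qquad \tilde F=\{b_L\mid L\text{ a block}\}.\tag{8}$$

This pBmb has $n+1$ distinct vectors, each with at most $s$ missing bits. Its missing bits are precisely the $x_{ij}$ and the $y_{hj}$.

**Lemma 6** *The pBmb (8) is fully consistent with $\mathcal C_{TH}$. Suppose that a threshold function, with weights $(w,z)$ on the unknowns, is true at the zero vector and false on $\tilde F$. If it is true at $a_\Phi$ for certain values of the missing bits, then $\Phi(w,z)>0$ for those values.*

**Proof.** Let $u_L$ be the weight of the variable of block $L$, and put $\tau_L=u_L+\sigma_L(w,z)$. The weighted sum at $b_L$ is $\tau_L$, and the weighted sum at $a_\Phi$ is

$$\Phi(w,z)+\sum_{L\in\mathcal L(\Phi)}\tau_L.\tag{9}$$

For any assignment, Lemma 4 and scaling give a point at which all forms are at least 1. Take $\theta=0$, and choose the $u_L$ so that every $\tau_L=-1/4$. Then (9) is at least $1/4$, and we have an extension of the completion.

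Under the hypothesis of the second statement, $\tau_L<\theta\le0$ for every block $L$. Since $\mathcal L(\Phi)$ is nonempty, the sum of the $\tau_L$ in (9) is less than $\theta$. Hence (9) can reach $\theta$ only if $\Phi(w,z)>0$. $\square$

We can now prove the main result.

**Theorem 2** *For all $1\le s\le n$ there is a pBmb of $n$ variables, with at most $n+1$ vectors and at most $s$ missing bits per vector, that is fully consistent with $\mathcal C_{TH}$ and satisfies*

$$\log\kappa(\tilde T,\tilde F)\ \ge\ sn-\frac{s^2}2-226\,s^{3/2}-\log n.$$

*All its missing bits are in $\tilde T$.*

**Proof.** Write $\psi(s)=sn-s^2/2$, and note that $p\le2\sqrt s$.

Assume first that $n\ge s+6p+8$. Define $t\ge1$ by (7), choose $M$ by Lemma 5, and take the pBmb (8). By Lemmas 4 and 6, no threshold function extends the completions of two distinct critical assignments. Using (2), we get

$$\log\kappa\ \ge\ X+st-\log t\ \ge\ \psi(s)-9ps-\tfrac{15}2s-\log n\ \ge\ \psi(s)-26s^{3/2}-\log n.\tag{10}$$

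Otherwise put $s'=n-6p-8$, so that $s'<s$. We have

$$\psi(s)-\psi(s')\ \le\ \psi(n)-\psi(s')\ =\ \tfrac12(6p+8)^2\ \le\ 200s.$$

If $s'\ge1$, the first case applies with $s'$ in place of $s$, and (10) gives the assertion. If $s'\le0$, then $\psi(s')\le0$ and so $\psi(s)\le200s$. The asserted bound is then negative, and a single complete true vector satisfies it. $\square$

**Corollary 1** *As $n\to\infty$, uniformly for $1\le s\le n$,*

$$\Bigl(1-\frac{s}{2n}-o(1)\Bigr)sn\ \le\ \log K(n,s)\ \le\ \bigl(s+\min\{1,\,3\cdot2^{-s/2}\}\bigr)(n+1).$$

*In particular, $\log K(n,s)=\Theta(sn)$. If $s\to\infty$ and $s=o(n)$, then $\log K(n,s)=(1+o(1))sn$.*

**Proof.** The last two terms in Theorem 2 are $O(sn/\sqrt n)$. For the upper bound apply Theorem 1(ii), noting that $2\sqrt{q-1}\le q$ and $\log(1+2/\sqrt q)\le3/\sqrt q$ for $q=2^s$. $\square$

The same construction shows that Theorem 1(i) is sharp up to an additive constant.

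**Corollary 2** *For every $n\ge21$ there is a pBmb of $n$ variables, fully consistent with $\mathcal C_{TH}$ and with at most one missing bit per vector, such that every threshold extension of one of its completions fails to be robust on at least $n-20$ vectors.*

**Proof.** Take (8) with $s=1$, $t=n-20$ and $M=\lfloor t/3\rfloor+1$. Here $W=(1,3,9)$, and an assignment is critical exactly when $\sum_hy_{h1}=3M-1$. This number lies between $t$ and $t+2$, so there is a critical assignment with at least $t$ ones.

Consider any threshold extension of its completion. By Lemmas 3, 4 and 6, its weights satisfy $P_h<w_0<w_1$. If $y_{h1}=1$, changing this bit to 0 makes $P_h$ negative. By Lemma 6 the function is then not robust on $a_{P_h}$. $\square$

## 5 The case of unate functions

For $c\in\mathbb B^n$, write $b\ge_ca$ if $b\oplus c\ge a\oplus c$ componentwise, where $\oplus$ is addition modulo 2. A function is *unate* if it is nondecreasing with respect to $\ge_c$ for some *orientation* $c$. Every threshold function is unate, and full consistency does not imply robust extendibility for $\mathcal C_{unate}$ either [3]. We show that no bound like that of Theorem 1(ii) holds for this larger class.

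Let us say that a pair $(a,b)$, with $a$ true and $b$ false, *excludes* $c$ if $b\ge_ca$. Equivalently, $a_j=c_j$ wherever $a_j\ne b_j$. A pdBf has an extension with orientation $c$ exactly when none of its pairs excludes $c$: in that case the upward closure of its true vectors defines one.

**Theorem 3** *For every $k\ge1$ there is a pBmb of $6k+9$ variables, with at most one missing bit per vector, that is fully consistent with $\mathcal C_{unate}$ and has $\kappa_{\mathcal C_{unate}}\ge2^{2^k-1}$.*

**Proof.** We begin with $2k+3$ *core* variables. Let $U=\mathbb B^k\setminus\{\mathbf 0\}$, and single out the core orientations

$$c_0=(0,1,0,\mathbf 0,\mathbf 0),\qquad c_u=(1,0,1,u,u)\quad(u\in U).$$

To each core orientation $c\ne c_0$ we attach a group of vectors. The group of $c_u$ is shown below, where a bar denotes complementation and $x_u,y_u$ are missing bits.

| true vectors | false vectors |
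|---|---|
| $a_u=(x_u,0,0,u,\bar u)$ | $b_u=(0,y_u,1,u,\bar u)$ |
| $a'_u=(0,1,1,u,u)$ | $b'_u=(1,0,0,\bar u,\bar u)$ |

For each remaining $c$, the group consists of the true vector $c$ and the false vector $\bar c$. This pair excludes $c$ and no other core orientation.

Now append the tag $(c,\bar c)$ to every vector in the group of $c$, which brings the number of variables to $6k+9$. Within a group, the tags have no effect on exclusion. For a pair from different groups, some tag position has a 1 in the true vector and a 0 in the false vector. Such a pair excludes no orientation whose tag part is zero.

Inspection of the four pairs in the group of $c_u$ gives the following table, where $v\in U$.

| pair | excludes $c_0$ | excludes $c_v$ |
|---|---|---|
| $(a_u,b_u)$ | iff $x_u=y_u=0$ | never |
| $(a_u,b'_u)$ | never | iff $v=u$ and $x_u=1$ |
| $(a'_u,b_u)$ | never | iff $v=u$ and $y_u=1$ |
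| $(a'_u,b'_u)$ | never | never |

If $x_u=y_u=0$ for some $u$, then $c_u$, followed by zeros, is not excluded. Otherwise $c_0$, followed by zeros, is not excluded. This proves full consistency.

Consider the $2^{|U|}$ completions with $x_u\ne y_u$ for all $u$. Each of them excludes all core orientations other than $c_0$. Any two of them together contain, for some $u$, both $a_u$ with $x_u=0$ and $b_u$ with $y_u=0$, and this pair excludes $c_0$. So no two of them have a common unate extension. $\square$

## 6 Conclusion

We have measured how far the equivalence between full consistency and robust extendibility extends to threshold functions. Under full consistency, every completion has an extension that is robust on all but $n+1$ vectors. Nevertheless, with at most $s$ missing bits per vector, $2^{\Theta(sn)}$ extensions are needed in the worst case to serve all completions. For unate functions the number needed can be doubly exponential.

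Our two bounds on $\log K(n,s)$ are within a factor $2+o(1)$ for all $s$, and they agree asymptotically when $s\to\infty$ and $s=o(n)$. They do not determine the leading constant for bounded $s$ or for $s$ proportional to $n$. In particular, it remains open where $\log K(n,1)$ lies between $(1-o(1))n$ and $2n+2$, and where $\log K(n,n)$ lies between $(\frac12-o(1))n^2$ and $(1+o(1))n^2$.

## References

[1] I. Bárány. A generalization of Carathéodory's theorem. *Discrete Mathematics*, 40:141–152, 1982.

[2] D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55:2751–2766, 2010.

[3] E. Boros, T. Ibaraki, and K. Makino. Fully consistent extensions of partially defined Boolean functions with missing bits. DIMACS Technical Report 99-30, 1999.

[4] E. Boros, T. Ibaraki, and K. Makino. Variations on extending partially defined Boolean functions with missing bits. *Information and Computation*, 180:53–70, 2003.

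[5] R. C. Bose. Strongly regular graphs, partial geometries and partially balanced designs. *Pacific Journal of Mathematics*, 13:389–419, 1963.

[6] K. L. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete & Computational Geometry*, 10:427–433, 1993.

[7] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[8] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. K-adaptability in two-stage robust binary programming. *Operations Research*, 63:877–891, 2015.

[9] G. Kalai and R. Meshulam. A topological colorful Helly theorem. *Advances in Mathematics*, 191:305–311, 2005.

[10] M. Kim and A. Lew. Extensions of the colorful Helly theorem for $d$-collapsible and $d$-Leray complexes. arXiv:2305.12360, 2023.

[11] J. Kurtz. Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630, 2024.

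[12] L. Martínez-Sandoval, E. Roldán-Pensado, and N. Rubin. Further consequences of the colorful Helly hypothesis. arXiv:1803.06229, 2018.

[13] J. Myhill and W. H. Kautz. On the size of weights required for linear-input switching functions. *IRE Transactions on Electronic Computers*, EC-10:288–290, 1961.

[14] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the American Mathematical Society*, 71:619–622, 1965.

[15] J. Rohn and J. Kreslová. Linear interval inequalities. *Linear and Multilinear Algebra*, 38:79–82, 1994.

[16] Yu. A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Mathematics Doklady*, 39:512–513, 1989.
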